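\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{A Square-Root Law for Two-Sided Delay Constrained Scheduling on Fixed Multi-Hop Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gursoy and Mitra solved offline energy minimization on one FIFO link whose packets expire both before and after transmission. They left open online operation, reordering, non-convex costs and multiple hops. We treat these together, for equal-size packets on fixed routes of at most $H$ non-interfering links, each carrying one packet at a time. Packets expire at every node, including the destination. We assume that each lifetime, each packet's total spare lifetime and its available time per hop are at least one slowest-rate transmission. For $n$ transmissions in total, we give a randomized online protocol, run locally at each link, that meets all constraints exactly with high probability. If the links are sped up by $O(\sqrt H\log^{7/2}n)$, each link then spends at most twice its offline optimum, simultaneously for all non-increasing costs. Without speed-up, for the cost $\tau^{-\beta}$ with fixed $\beta\ge1$, the expected energy of a successful run is within $H^{(\beta-1)/2}\,\mathrm{polylog}\,n$ of the optimum. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm lowers either exponent of $H$, even offline on a single chain. For a cost-independent schedule, the square root is necessary unconditionally. If packets do not expire at the destination, both factors become polylogarithmic.
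\end{abstract}

\section{Introduction}

A transmitter saves energy by sending slowly, and deadlines limit how slowly it may send. The optimal offline trade-off on one link is known for a common deadline \cite{uysal} and for individual deadlines \cite{chen}, and a multi-hop version with deadlines is studied in \cite{chenhop}. Gursoy and Mitra \cite{gm} added a \emph{post-transmission} constraint. A delivered packet has a finite lifetime and must still be alive at a reference time, so it can also be sent too early. For one first-in, first-out (FIFO) link with known arrivals, they constructed a single schedule that is optimal for every decreasing convex cost.

Their first motivating application is a secret whose fragments are erased if they stay too long at any node. This is naturally a network problem, and their conclusions ask for practical schedulers without advance knowledge, for non-FIFO service, for non-convex costs, and for multiple hops and transmitters. We ask how much of the single-link result survives in that setting.

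A network brings a new difficulty. Suppose that a packet's lifetimes along its route add up to little more than the time for which it must survive. The packet can avoid a collision by leaving a relay early. It cannot freely wait afterwards to compensate, since it would expire at the next relay. Nor can it stay ahead, since it would expire at the destination. All of its evasive moves are therefore paid from one budget, which faster links do not enlarge. We show that the price of this restriction is governed by the square root of $\Gamma$, the number of hops per unit of spare lifetime.

Earlier work does not cover this situation. Non-FIFO energy minimization for equal-size jobs with ordinary deadlines is polynomial on one processor \cite{abc}. The multi-hop schedulers of \cite{sk,tg,jm} address end-to-end deadlines, where early delivery is harmless. The schedules of Leighton, Maggs and Rao \cite{lmr}, simplified by Rothvo\ss{} \cite{roth}, need only constant waiting at relays, but waiting at the two ends of a route is unrestricted. Closest to our lower bound is the result of Busch \emph{et al.} \cite{direct} that routing without any intermediate waiting inherits the inapproximability of graph coloring. Transmission times are fixed in that model, whereas ours may be shortened at every hop. We know of no earlier approximation or competitive guarantee for energy under two-sided constraints in a network.

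Our results hold for the \emph{regular} instances of Section~\ref{sec:model}, in which $1\le\Gamma\le H$. They are as follows.
\begin{enumerate}
\item We give a randomized, online and distributed protocol that does not know the costs. With high probability it is feasible and, with speed-up $O(\sqrt\Gamma\log^{7/2}n)$, spends at most twice the offline optimum on every link for every non-increasing cost (Theorem~\ref{th:main}).
\item With no speed-up and the cost $\tau^{-\beta}$, $\beta\ge1$, a successful run has expected ratio $\Gamma^{(\beta-1)/2}\,\mathrm{polylog}\,n$. For the cost $1/\tau$ used in the experiments of \cite{gm}, the ratio is polylogarithmic.
\item The cost-independence of \cite{gm} cannot be retained with a speed-up below $\sqrt\Gamma/34$, even offline with unlimited computation (Theorem~\ref{th:uncond}).
\item It is NP-hard to lower the exponent $1/2$ for the Shannon cost, or the exponent $(\beta-1)/2$ for a power law with $\beta>1$. This holds on one chain with a common arrival time and a common reference time (Theorem~\ref{th:hard}).
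\item Without post-transmission constraints, $\Gamma=1$ and the polynomial losses disappear (Corollary~\ref{cor:one}).
\end{enumerate}

The main new ingredient is the collision rule. When two packets come close, \emph{all} packets being scheduled with them give up the same amount of spare lifetime. This preserves the joint uniform distribution of the packets' phases, however often their routes meet.

Several other ingredients are borrowed. Spreading a job over its window is the idea of the Average Rate algorithm \cite{yds}. Random delays at several scales come from \cite{lmr}, and carrying earliness in a header comes from jitter control \cite{jitter}. We bound an exponential moment by operator norms, as in the Chernoff bounds for Markov chains \cite{gillman,lezaud}. Encoding colors as time offsets follows \cite{direct}.

Section~\ref{sec:model} gives the model. Section~\ref{sec:nominal} plans departures while ignoring collisions, and Section~\ref{sec:protocol} resolves the collisions. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes. Two longer proofs are in the appendices.

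\section{System Model}
\label{sec:model}

There are $M$ packets of equal size. Packet $i$ arrives at its source at time $t_i$, follows a given route of $H_i$ distinct links, and must be alive at its destination at a reference time $t_{R,i}$. Its lifetime at the $h$th node of the route is $T_{i,h}$. Thus $T_{i,1},\dots,T_{i,H_i}$ are pre-transmission constraints, and $T_{i,H_i+1}$ is the post-transmission constraint. Let $H=\max_iH_i$, and let $n=\sum_iH_i\ge2$ be the number of transmissions.

A schedule gives each transmission $o=(i,h)$ a departure time $C_o$ and a duration $\tau_o\in(0,1]$. The time unit is the duration of a packet at the slowest rate. With $C_{i,0}=t_i$, the schedule is \emph{feasible} if
\begin{subequations}\label{eq:feas}
\begin{align}
\tau_{i,h}\le C_{i,h}-C_{i,h-1}&\le T_{i,h},\quad 1\le h\le H_i,\\
0\le t_{R,i}-C_{i,H_i}&\le T_{i,H_i+1},
\end{align}
\end{subequations}
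and the intervals $(C_o-\tau_o,C_o)$ on each link are disjoint. Different links do not interfere, and any service order is allowed. We write $o\in e$ if $o$ uses link $e$.

\noindent\textbf{The Cost:} A transmission of duration $\tau$ costs $w(\tau)$, where $w:(0,1]\to[0,\infty]$ is non-increasing and may depend on the link. Convexity is not required, so discrete rate sets and peak-rate limits are included. Two standard examples are the power law $\tau^{-\beta}$ and the Shannon cost
\[
w_S(\tau)=\tau\,(2^{1/\tau}-1).
\]
A link with \emph{speed-up} $\sigma$ pays $w(\min\{1,\sigma\tau\})$ instead. For $w_S$, this corresponds to a $\sigma$-fold wider band that still carries one packet at a time. A speed-up never relaxes \eqref{eq:feas}.

\noindent\textbf{Spare Lifetime:} Put $U_i=t_{R,i}-t_i$ and
\[
\Delta_i=\sum_{h=1}^{H_i+1}T_{i,h}-U_i .
\]
Feasibility requires $\Delta_i\ge0$. We assume one time unit of room in each respect.

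\begin{definition}[Regular instance]
An instance is \emph{regular} if $T_{i,h}\ge1$, $\Delta_i\ge1$ and $U_i/H_i\ge1$ for all $i$ and $h$. Its \emph{tightness} is
\[
\Gamma=\max\Big\{1,\ \max_i H_i/\Delta_i\Big\}\le H .
\]
\end{definition}

All instances below are regular. An instance is fixed in advance, but the protocol learns of a packet only when it arrives. The nodes share a clock and know $n$ and $\Gamma$.\footnote{Upper bounds $n'\ge n$ and $\Gamma'\in[\Gamma,n']$ suffice, and then replace $n$ and $\Gamma$ in the guarantees.} Otherwise, a transmitter sees only the headers of the packets that reach it.

We set $L=8\lceil\log_2n\rceil$ and use the following Chernoff bound \cite[Theorem 4.4]{mu}. If $Y$ is a sum of independent indicators, then
\begin{equation}\label{eq:chernoff}
\Pr(Y\ge y)\le2^{-y}\quad\text{for }y\ge6\,\E Y .
\end{equation}

\section{Nominal Departure Times}
\label{sec:nominal}

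Each packet first draws a plan from its own parameters. We omit the packet index, so $H$ denotes that packet's route length until \eqref{eq:gaps}. For $0\le h\le H+1$, let
\[
a_h=\max\Big\{t,\,t_R-\sum_{j>h}T_j\Big\},\quad
b_h=\min\Big\{t_R,\,t+\sum_{j\le h}T_j\Big\}.
\]
Both sequences run from $t$ to $t_R$ with $h$th increment in $[0,T_h]$, and every such sequence lies between them. In particular, $C_h\in[a_h,b_h]$ in every feasible schedule. For $1\le h\le H$, the length of this range is
\begin{equation}\label{eq:range}
R_h=\min\Big\{U,\ \Delta,\ \sum_{j\le h}T_j,\ \sum_{j>h}T_j\Big\}\ge1 .
\end{equation}

Fix a third sequence $c$ from $t$ to $t_R$ whose $h$th increment lies in $[\frac12,T_h-\frac1{2\Gamma}]$ for $h\le H$, and whose last increment lies in $[0,T_{H+1}-\frac12]$. It exists because the lower limits sum to $H/2\le U$, while the upper limits sum to $U+\Delta-\frac H{2\Gamma}-\frac12\ge U$.

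The packet draws $\omega$ uniformly from $[0,1]$, independently of the other packets. Its \emph{nominal departure times} are
\[
s_h=\tfrac12c_h+\tfrac12\big((1-\omega)a_h+\omega b_h\big).
\]
Thus $s_0=t$, and $s_h$ is uniform on a subinterval of $[a_h,b_h]$ of length $R_h/2$. Moreover,
\begin{equation}\label{eq:gaps}
\begin{aligned}
\tfrac14\le s_h-s_{h-1}&\le T_h-\tfrac1{4\Gamma},\quad 1\le h\le H,\\
0\le t_R-s_H&\le T_{H+1}-\tfrac14 .
\end{aligned}
\end{equation}

The \emph{slot} of transmission $o$ is $\lfloor16s_o\rfloor$. By \eqref{eq:gaps}, the slots of consecutive hops of a packet differ by at least four. On a given link, let $N_m$ be the number of transmissions in slot $m$, and let
\[
\bar N_m=\max\{N_{m-1},N_m,N_{m+1}\}.
\]
We write $N(o)$ and $\bar N(o)$ for these numbers at the link and slot of $o$. The next lemma shows that durations inversely proportional to $\bar N(o)$ are competitive for all costs at once.

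\begin{lemma}\label{lem:load}
Let $u_o=\min\{1,16L/\bar N(o)\}$. With probability at least $1-n^22^{-L}$, the following holds for every link $e$, every cost $w$ and every feasible schedule with durations $\tau^*$:
\begin{equation}\label{eq:load}
\sum_{o\in e}w(u_o)\le2\sum_{o\in e}w(\tau^*_o).
\end{equation}
\end{lemma}

\begin{proof}
Take a link $e$ and a power of two $x\in[1/n,1]$. Before the plans are drawn, fix a feasible schedule with the fewest durations below $x$ on $e$. Call those transmissions \emph{short}, and the others on $e$ \emph{long}.

Fix a slot. Order the long transmissions whose ranges meet it by range length, $R_{(1)}\le R_{(2)}\le\cdots$. The first $j$ ranges lie in an interval of length $2R_{(j)}+1/16$. Their departures in the fixed schedule are at least $x$ apart, so \eqref{eq:range} gives
\[
jx\le2R_{(j)}+\tfrac1{16}+x\le4R_{(j)} .
\]
The $j$th transmission falls in the slot with probability at most $1/(8R_{(j)})\le1/(2jx)$. Hence the expected number of long transmissions in the slot is at most $(1+\ln n)/(2x)\le L/(6x)$.

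Transmissions on $e$ belong to different packets, so their slots are independent. Condition on the slot of one long transmission. By \eqref{eq:chernoff}, it shares that slot with $L/x$ or more other long ones with probability at most $2^{-L}$. Take a union bound over the $n$ transmissions and the at most $n$ values of $x$. With the stated probability, for all $e$ and $x$, every slot holds at most $2L/x$ long transmissions.

Call a slot \emph{heavy} if it holds more than $8L/x$ transmissions. A heavy slot holds more than $6L/x$ short ones, which exceeds the number of long ones in it and its two neighbors. Therefore the number of $o\in e$ with $\bar N(o)>8L/x$ is at most twice the number of short transmissions.

Now let $y\in(0,1]$, and let $x\in(y/2,y]$ be a power of two. If $u_o<y$, then $\bar N(o)>8L/x$, which also forces $x\ge1/n$. By the choice of the fixed schedule, every feasible $\tau^*$ satisfies
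\[
|\{o\in e:u_o<y\}|\le2\,|\{o\in e:\tau^*_o<y\}| .
\]
Take $y$ to be the $j$th smallest $\tau^*_o$. It follows that the $(2j-1)$th and $(2j)$th smallest $u_o$, where they exist, are at least $y$. Summing over $j$ gives \eqref{eq:load}.
\end{proof}

\section{Energy-Efficient Scheduling over Multiple Hops}
\label{sec:protocol}

Nominal departures may be arbitrarily close, which would force very short transmissions. We now separate them by sending packets slightly early.

\subsection{The Protocol}

We first give the intuition, for slots with few packets. To keep departures about $g$ apart, a packet with a random phase must move on a fraction of about $g$ of its hops, by about $g$ each time. It thus uses about $g^2$ of spare lifetime per hop. It can afford about $1/\Gamma$, which suggests $g\approx\Gamma^{-1/2}$.

The obstacle is that the moves disturb the randomness. Suppose that packet B gains slowly on packet A over many common links. If A always escapes by leaving earlier, B catches it again, and A is pushed along indefinitely. We instead charge both packets equally. Their relative phase is then unaffected, and B passes A. A small random dither, applied at all scales, keeps such encounters from lasting too long.

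The parameters are
\begin{gather*}
\Pi=\frac1{256L},\qquad \varepsilon=\frac1{128\Gamma},\qquad r=\lceil\log_2\Gamma\rceil,\\
g=\frac{\Pi}{48\sqrt{\Gamma L}},\qquad \delta=\frac g{5L}.
\end{gather*}

\begin{definition}[Dither]
A \emph{dither} $J$ is drawn by choosing $k\in\{0,\dots,r\}$ with probability $\pi_k=2^k/(2^{r+1}-1)$, and then choosing $J$ uniformly in $[0,2^{-k}]$.
\end{definition}

Since $\Gamma\le2^r<2\Gamma$ and $r+1\le L$,
\begin{equation}\label{eq:meanJ}
\E J=\frac{r+1}{2(2^{r+1}-1)}\le\frac L{2\Gamma}.
\end{equation}

The header of packet $i$ holds its plan and a \emph{register} $X_i\ge0$, which records how far ahead of the plan it intends to run. The registers start independent and uniform on $[0,\Pi)$.

For each nonempty slot $m$, the transmitter of link $e$ executes Algorithm~\ref{alg} at time $(m-3)/16$. We call this \emph{step} $(e,m)$. The transmissions of slot $m$ on $e$ are \emph{new} in this step, and those of slot $m-1$ are \emph{old}. We write $|z|_\Pi$ for the distance from $z$ to the nearest multiple of $\Pi$.

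\begin{algorithm}[t]
\caption{Step $(e,m)$ of the protocol.}
\label{alg}
\begin{algorithmic}[1]
\STATE \emph{Recover.} For each new packet, set $X_i\leftarrow X_i-\varepsilon$. If the result is negative, replace it by its residue in $[0,\Pi)$.
\STATE \emph{Dither.} For each new packet, set $X_i\leftarrow X_i+\Pi J$, with a fresh independent $J$.
\STATE \emph{Test.} For each new or old $o=(i,h)$, let $p_o=s_o-X_i$. Raise an \emph{alarm} if $|p_o-p_{o'}|_\Pi\le2g/N(o')$ for some new $o$ and some new or old $o'\ne o$. Let $G_{e,m}=g/N_m$ after an alarm, and $G_{e,m}=0$ otherwise.
\STATE \emph{Place.} For each new $o$ in turn, let $C_o$ be the earliest point of $[p_o-G_{e,m},\,p_o]$ such that
\[
|C_o-C_{o'}|\ge\delta/\max\{N(o),N(o')\}
\]
for every old or already placed new $o'$. If there is no such point, set $C_o=p_o$ and declare failure.
\STATE \emph{Charge.} Add $G_{e,m}$ to the register of \emph{every} new and old packet.
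\end{algorithmic}
\end{algorithm}

The duration $\tau_o$ is the smaller of $1/32$ and the time since the preceding departure on the link. It is $1/32$ if there is no preceding departure.

A transmission takes part in at most two steps, first as new and then as old. Between the two tests, $p_o$ moves from the right end of its placement interval to the left end. Hence, at either test,
\begin{equation}\label{eq:near}
|C_o-p_o|\le g/N(o).
\end{equation}

\subsection{Evolution of the Registers}

In Lemmas~\ref{lem:uniform}--\ref{lem:sep}, we condition on arbitrary nominal plans, so the steps and their participants are fixed. Steps with the same $m$ involve disjoint sets of packets. We order the steps by $m$ and break ties arbitrarily. We analyze this sequence as if every step is carried out, and check afterwards that it can be run in real time. The registers do not depend on the outcome of Line~4.

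Let $\T=\mathbb R/\mathbb Z$. The \emph{phase vector} $\Phi\in\T^M$ has coordinates $X_i/\Pi\bmod1$. It includes the initial registers of packets that have not arrived and the final registers of delivered packets.

\begin{lemma}\label{lem:uniform}
Line~5 acts on $\Phi$ as a measure-preserving bijection of $\T^M$. At every test, $\Phi$ is uniform on $\T^M$.
\end{lemma}

\begin{proof}
Let $F\subseteq\T^M$ be the set of phase vectors that raise the alarm. It is defined by differences between coordinates of participating packets. Adding the same number to all participating coordinates therefore maps $F$ onto itself. Line~5 is such a translation on $F$ and is the identity outside $F$, which proves the first claim.

Line~1 is a fixed translation of $\T^M$, and Line~2 is an independent random translation. All three operations preserve the uniform law, which is the initial law.
\end{proof}

Lemma~\ref{lem:uniform} controls the expected charge. To protect every packet we also need a tail bound, although successive alarms can be strongly dependent. The following is the key estimate.

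\begin{lemma}\label{lem:moment}
For any fixed set $\mathcal A$ of steps,
\[
\E\exp\Big(\frac1\Pi\sum_{(e,m)\in\mathcal A}G_{e,m}\Big)\le\exp\Big(\frac{|\mathcal A|}{72\,\Gamma L}\Big).
\]
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{ap:moment}.
\end{proof}

\begin{lemma}\label{lem:register}
With probability at least $1-2n^2e^{-L}$, all registers stay below $1/32$ at all times.
\end{lemma}

\begin{proof}
Take $\ell$ consecutive hops of one packet. Since $e^J\le1+2J$, \eqref{eq:meanJ} gives $\E e^J\le e^{L/\Gamma}$. By Markov's inequality, the $\ell$ dithers sum to at most $\ell L/\Gamma+L$, except with probability $e^{-L}$.

These hops take part in at most $2\ell$ steps. By Lemma~\ref{lem:moment}, the same bound holds for the sum of their charges divided by $\Pi$, except with probability $e^{-L}$. There are at most $n^2$ choices of the packet and the hops. So, with the stated probability, the dithers and charges of any $\ell$ consecutive hops add at most
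\[
2\Pi(\ell L/\Gamma+L)=\ell\varepsilon+\tfrac1{128}
\]
to the register.

Consider the register after all charges of hop $h$. Let $j\le h$ be the last hop at which Line~1 left it below $\Pi$. The first hop has this property, so $j$ exists. At hops $j+1,\dots,h$, Line~1 subtracts exactly $\varepsilon$. With $\ell=h-j+1$, the register is thus at most
\[
\Pi+\ell\varepsilon+\tfrac1{128}-(\ell-1)\varepsilon<\tfrac1{32}.
\]
Within a hop, the register only increases after Line~1, so the bound holds at all times.
\end{proof}

\begin{lemma}\label{lem:sep}
With probability at least $1-2n2^{-L}$, Line~4 never declares failure.
\end{lemma}

\begin{proof}
Let $o$ be new in a step and put $N=N(o)$. If there is no alarm, then \eqref{eq:near} gives $|p_o-C_{o'}|>g/N(o')$ for each relevant $o'$. The point $p_o$ is then admissible.

To handle alarms, consider either of the two participating slots, with population $N'>0$. By \eqref{eq:near}, a member $o'\ne o$ of that slot can exclude a point of $[p_o-g/N,p_o]$ only if
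\begin{equation}\label{eq:obstruct}
|p_o-p_{o'}|_\Pi\le3g/\min\{N,N'\}.
\end{equation}
Let $\mu=N'/\min\{N,N'\}=\max\{N,N'\}/N\ge1$. We condition on the phase of $o$, and not on the alarm. By Lemma~\ref{lem:uniform}, the events \eqref{eq:obstruct} are independent, and their expected number is at most $6g\mu/\Pi\le\mu/8$. By \eqref{eq:chernoff}, fewer than $L\mu$ of them occur, except with probability $2^{-L}$.

Each such $o'$ excludes an interval of length $2\delta/\max\{N,N'\}$. The two slots together therefore exclude length at most $4L\delta/N<g/N$, and an admissible point remains. A union bound over $o$ and the two slots completes the proof.
\end{proof}

\subsection{Performance of the Protocol}

\begin{theorem}\label{th:main}
For every regular instance, there is an event $\mathcal S$ of probability at least $1-1/n$ on which the protocol runs online and produces a feasible schedule. For every link $e$ and every feasible schedule with durations $\tau^*$, the following hold.
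\begin{enumerate}
\item Let $\sigma=16L/\delta=O(\sqrt\Gamma\log^{7/2}n)$. On $\mathcal S$, for every non-increasing cost $w$,
\begin{equation}\label{eq:main}
\sum_{o\in e}w(\min\{1,\sigma\tau_o\})\le2\sum_{o\in e}w(\tau^*_o).
\end{equation}
\item For every $\beta\ge1$, there is a constant $c_\beta$, depending only on $\beta$, such that
\[
\E\Big[\sum_{o\in e}\tau_o^{-\beta}\,\Big|\,\mathcal S\Big]\le c_\beta\,\Gamma^{\frac{\beta-1}2}L^{4\beta}\sum_{o\in e}(\tau^*_o)^{-\beta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the intersection of the events in Lemmas~\ref{lem:load}, \ref{lem:register} and \ref{lem:sep}. Its complement has probability at most $4n^22^{-L}\le1/n$. Assume that $\mathcal S$ occurs.

\emph{Delay constraints.} For one packet, let $x_h=s_h-C_h$, with $x_0=0$. The value $x_h$ lies between the values of the register before and after the first charge of hop $h$. Hence $0\le x_h<1/32$. The register decreases only in Line~1, and by at most $\varepsilon$, so $x_h\ge x_{h-1}-\varepsilon$. By \eqref{eq:gaps},
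\[
\tau_h\le\tfrac14-\tfrac1{32}\le C_h-C_{h-1}\le T_h-\tfrac1{4\Gamma}+\varepsilon\le T_h .
\]
The last departure precedes its nominal time by an amount in $[0,1/32)$. The second line of \eqref{eq:gaps} thus gives the post-transmission constraint.

\emph{Durations.} On one link, departures whose slots differ by two or more are over $1/32$ apart and occur in slot order. All other pairs are separated by Line~4. Consequently,
\begin{equation}\label{eq:duration}
\tau_o\ge\delta/\bar N(o)>0 .
\end{equation}
The transmission intervals are disjoint by the definition of $\tau_o$.

\emph{Causality.} Let hop $h$ of a packet lie in slot $m$. The packet reaches the transmitter at time
\[
C_{h-1}\le s_h-\tfrac14<(m-3)/16,
\]
which is before step $(e,m)$. Its transmission starts after $s_h-\frac1{32}-\frac1{32}\ge(m-1)/16$, which is after the time of step $(e,m+1)$. Its outgoing register is known by then. So is its duration, which depends only on slots $m-1$, $m$ and $m+1$. The protocol is therefore online and uses only local headers.

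\emph{Energy.} By \eqref{eq:duration}, $\min\{1,\sigma\tau_o\}\ge u_o$, so \eqref{eq:main} follows from Lemma~\ref{lem:load}. The second claim is proved in Appendix~\ref{ap:power}.
\end{proof}

The competing schedule in \eqref{eq:main} may be chosen separately for each link and each cost. Summing over the links compares the total energy with the offline network optimum, for arbitrary link-dependent costs.

\begin{corollary}\label{cor:one}
Suppose that a regular instance has vacuous post-transmission constraints, that is, $T_{i,H_i+1}\ge U_i$ for all $i$. Then Theorem~\ref{th:main} holds with $\Gamma=1$.
\end{corollary}

\begin{proof}
In this case $\Delta_i\ge\sum_{h\le H_i}T_{i,h}\ge H_i$.
\end{proof}

\noindent\textbf{Computational Complexity:} We count arithmetic operations and uniform samples on real numbers. A plan takes $O(H_i)$ operations. A step with $N$ participants takes $O(N^2\log N)$ operations, besides drawing the dithers, if the excluded intervals are sorted for each placement. The register is the only header field that changes along the route.

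\section{Lower Bounds on a Single Chain}
\label{sec:lower}

A \emph{chain instance} is one in which all packets arrive at time $0$, traverse the same $H$ links, and have the same reference time.

\subsection{The Construction}

Let $\mathcal G$ be a graph on $\{0,\dots,\nu-1\}$, let $V$ be a nonempty set of its vertices, and let $k\ge1$ be an integer. The instance $I(\mathcal G,V,k)$ has one packet for each $v\in V$. Its chain consists of $q=8k\nu$ \emph{rounds} of $\nu$ consecutive links, so $H=8k\nu^2$.

For link $h$ and vertex $v$, let $u\equiv h-v\pmod\nu$. Put $\iota_h(v)=\min\{u,v\}$ if $u$ is adjacent to $v$, and $\iota_h(v)=v$ otherwise. Define the \emph{base times}
\[
B_{v,h}=(k+1)\big(h\nu+\iota_h(v)\big).
\]
Distinct vertices $u,v$ have the same base time on link $h$ exactly when they are adjacent and $u+v\equiv h\pmod\nu$. For each edge, this happens once per round. Unequal base times differ by at least $k+1$.

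Set $t_R=(k+1)(H+1)\nu$ and
\begin{align*}
T_{v,1}&=B_{v,1}+k,\\
T_{v,h}&=B_{v,h}-B_{v,h-1},\qquad 2\le h\le H,\\
T_{v,H+1}&=t_R-B_{v,H}.
\end{align*}
Every lifetime is at least $k+1$, every spare lifetime equals $k$, and $t_R\ge H$. The instance is therefore regular, with $\Gamma=8\nu^2$.

In terms of the \emph{offsets} $z_{v,h}=C_{v,h}-B_{v,h}$, the lifetime constraints read
\begin{equation}\label{eq:offset}
k\ge z_{v,1}\ge z_{v,2}\ge\dots\ge z_{v,H}\ge0 .
\end{equation}
The last inequality is the post-transmission constraint. Any offsets satisfying \eqref{eq:offset} leave at least one time unit for each hop and deliver the packet before $t_R$.

\begin{lemma}\label{lem:color}
The instance $I(\mathcal G,V,k)$ has the following properties.
\begin{enumerate}
\item If $\mathcal G$ is $k$-colorable, some feasible schedule has all durations equal to $1$.
\item Let $1/\nu\le d\le1$. Suppose that a feasible schedule has at most $|V|q/4$ durations below $d$. From it, one can properly color at least half of $V$ with at most $3k/d$ colors in polynomial time.
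\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, let $z_{v,h}\in\{1,\dots,k\}$ be the color of $v$, for all $h$. The departures on each link are then distinct integers, so unit durations are feasible.

For the second claim, call a packet \emph{bad} in a round if it has a duration below $d$ there, or if its offset falls by more than $d/2$ within the round. The first reason applies to at most $|V|q/4$ pairs of a packet and a round. By \eqref{eq:offset}, the second applies to each packet in at most $2k/d\le q/4$ rounds. Hence, in some round, at least half of the packets are not bad.

Give each of these packets the color $\lfloor2z/d\rfloor$, where $z$ is its first offset in that round. This uses at most $2k/d+1\le3k/d$ colors. Two packets of the same color have offsets less than $d$ apart throughout the round. If they were adjacent, they would share a base time on some link of the round, and so depart less than $d$ apart on it. Both durations are at least $d$, so their transmissions would overlap. The coloring is therefore proper.
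\end{proof}

\subsection{The Price of Cost-Independence}

\begin{theorem}\label{th:uncond}
For every $\nu\ge2$, there is a regular chain instance with $\Gamma=8\nu^2=H/2$ and the following property. If one feasible schedule satisfies \eqref{eq:main} for all links, all convex non-increasing costs and all feasible $\tau^*$, then $\sigma\ge\sqrt\Gamma/34$. This remains true if the factor $2$ in \eqref{eq:main} is replaced by any finite number.
\end{theorem}

\begin{proof}
Take the complete graph, all of its vertices, and $k=2$. Fix a link $h$. Give $v$ the constant offset $\iota_h(v)/\nu$ if $\iota_h(v)=v$, and $1+\iota_h(v)/\nu$ otherwise. These offsets are distinct multiples of $1/\nu$ in $[0,2)$. Departures are then at least $1$ apart on link $h$, and at least $1/\nu$ apart on every link. So some feasible schedule has unit durations throughout link $h$.

Apply \eqref{eq:main} with this schedule and $w(\tau)=1-\tau$. Its right side is zero. Since $h$ was arbitrary, $\sigma\tau_o\ge1$ for every transmission $o$.

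Let $d$ be the smallest $\tau_o$. If $d\ge1/\nu$, Lemma~\ref{lem:color} colors at least $\nu/2$ vertices of a complete graph with at most $6/d$ colors. In either case $d\le12/\nu$. Hence $\sigma\ge\nu/12\ge\sqrt\Gamma/34$.
\end{proof}

\subsection{Hardness for a Known Cost}

We use the following theorem of Zuckerman \cite{zuck}. For every fixed $\zeta>0$, it is NP-hard to approximate the chromatic number of a $\nu$-vertex graph within a factor $\nu^{1-\zeta}$. Below, $\mathrm{OPT}$ is the minimum total energy without speed-up.

\begin{theorem}\label{th:hard}
Fix $\eta>0$, $\kappa\ge0$ and $\beta>1$. Unless $\mathrm P=\mathrm{NP}$, neither of the following guarantees is achieved by a polynomial-time offline algorithm that returns feasible schedules for regular chain instances.
\begin{enumerate}
\item With $\sigma=H^{1/2-\eta}\log^\kappa n$,
\[
\sum_ow_S(\min\{1,\sigma\tau_o\})\le n^\kappa\,\mathrm{OPT}.
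\]
\item With no speed-up,
\[
\sum_o\tau_o^{-\beta}\le H^{(\beta-1)/2-\eta}(\log^\kappa n)\,\mathrm{OPT}.
\]
\end{enumerate}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same holds for randomized algorithms with success probability bounded below by a positive constant.
\end{theorem}

\begin{proof}
Decreasing $\eta$ only weakens the guarantees. In the first case, assume $\eta<1/2$ and put $\zeta=\eta$. In the second, assume $\eta<(\beta-1)/2$ and put $\zeta=\eta/\beta$. Let $d=\nu^{-1+\zeta/2}$.

Suppose that $\mathcal G$ is $k$-colorable with $k\le\nu^\zeta$, and run the supposed algorithm on $I(\mathcal G,V,k)$. Here $H\le8\nu^{2+\zeta}$ and $n=|V|q\nu\le8\nu^4$. Both costs have minimum value $1$, attained at $\tau=1$, so Lemma~\ref{lem:color} gives $\mathrm{OPT}=n$. We claim that, for large $\nu$, at most $|V|q/4$ of the returned durations are below $d$.

In the first case, $\sigma=O(\nu^{1-\eta}\log^\kappa\nu)$. Each transmission costs at most $n^{\kappa+1}$, and $w_S(\tau)\ge2^{1/(2\tau)}/4$ on $(0,1]$. Hence $\sigma\tau_o=\Omega(1/\log\nu)$ for every $o$, and no duration is below $d$.

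In the second case, the total cost is $O(n\nu^{\beta-1-\eta}\log^\kappa\nu)$. A duration below $d$ costs more than $d^{-\beta}=\nu^{\beta-\eta/2}$. The number of such durations is therefore $O(n\nu^{-1-\eta/2}\log^\kappa\nu)$. For large $\nu$, this is at most $n/(4\nu)=|V|q/4$, which proves the claim.

By Lemma~\ref{lem:color}, we can color half of $V$ with at most $3k/d$ colors. Start with all vertices, and repeat with fresh colors on those that remain. This colors $\mathcal G$ with $O(k\nu^{1-\zeta/2}\log\nu)$ colors.

For an arbitrary graph, run this procedure for every $k\le\nu^\zeta$. Discard runs that fail or exceed their polynomial time bound. Return the best proper coloring found, counting the trivial one with $\nu$ colors. If the chromatic number is at most $\nu^\zeta$, the approximation ratio is $O(\nu^{1-\zeta/2}\log\nu)$. Otherwise, the trivial coloring has ratio at most $\nu^{1-\zeta}$. By \cite{zuck}, $\mathrm P=\mathrm{NP}$.

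A randomized algorithm can be amplified by repeating each call, since feasibility and the number of short durations can be checked. The same reduction then gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

By Markov's inequality, Theorem~\ref{th:hard} also excludes the corresponding guarantees in expectation. Since $\Gamma\le H$, both exponents in Theorem~\ref{th:main} are thus optimal for polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$, whether they are expressed in $\Gamma$ or in $H$.

\section{Conclusions}
\label{sec:concl}

On one FIFO link, a single schedule remains optimal for all decreasing convex costs when post-transmission constraints are added \cite{gm}. On multi-hop routes, these constraints change the problem. For regular instances, they raise the speed-up needed to compete with the optimum from at most polylogarithmic to $\sqrt H$, up to lower-order factors. A local online protocol attains this exponent. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, knowledge of all arrivals, routes and costs does not let a polynomial-time scheduler improve it in the worst case.

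We have not determined the right power of $\log n$. The guarantees are proved only for regular instances, and the lower bounds use the rule that a link carries one packet at a time. Interference between links, superposition of packets, route selection and the completion-time problem of \cite{gm} are not treated here.

\appendices

\section{Proof of Lemma~\ref{lem:moment}}
\label{ap:moment}

We follow the $L^2$ norm of an exponentially weighted density of $\Phi$. The charges preserve this norm. The weights can increase it substantially only if the density is concentrated on the alarm set, and in that case the dither has already removed at least as much. All norms are $L^2$ norms for the uniform probability measure.

\emph{Claim 1:} For $f\in L^2(\T)$, let $Pf(x)=\E f(x-J)$. Then, for almost every $x$,
\begin{equation}\label{eq:sup}
|Pf(x)|^2\le2\|f\|^2+68\,\Gamma L\,\big(\|f\|^2-\|Pf\|^2\big).
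\end{equation}

For an integer $\xi\ne0$, put $\lambda_\xi=|\E e^{2\pi\mathrm i\xi J}|$. The Fourier transform of the uniform law gives
\[
\lambda_\xi\le\sum_{k=0}^r\pi_k\min\Big\{1,\frac{2^k}{3|\xi|}\Big\}.
\]
If $|\xi|\le2^r$, the term $k=\lfloor\log_2|\xi|\rfloor$ shows that $1-\lambda_\xi\ge\pi_k/2\ge|\xi|/2^{r+3}$. If $|\xi|>2^r$, then $\lambda_\xi\le2^r/(3|\xi|)<1/3$. Therefore
\begin{align*}
\Lambda:=\sum_{\xi\ne0}\frac{\lambda_\xi^2}{1-\lambda_\xi^2}
&\le2\sum_{\xi=1}^{2^r}\frac{2^{r+3}}\xi+2\sum_{\xi>2^r}\frac{4^r}{8\xi^2}\\
&\le17\cdot2^r(r+1)\le34\,\Gamma L .
\end{align*}
By Parseval's identity,
\[
\|f\|^2-\|Pf\|^2=\sum_{\xi\ne0}(1-\lambda_\xi^2)|\hat f(\xi)|^2 .
\]
The Cauchy--Schwarz inequality now gives
\begin{align*}
|Pf(x)|&\le|\hat f(0)|+\sum_{\xi\ne0}\lambda_\xi|\hat f(\xi)|\\
&\le\|f\|+\sqrt{\Lambda\,(\|f\|^2-\|Pf\|^2)} .
\end{align*}
Squaring proves \eqref{eq:sup}.

At any point in the sequence of steps, let $W$ be the product of $e^{G_{e,m}/\Pi}$ over the steps of $\mathcal A$ completed so far. Consider the density of the measure $E\mapsto\E[W\mathbf 1\{\Phi\in E\}]$ on $\T^M$. Initially it is the constant $1$. A step changes it by the following operations, in order.
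\begin{enumerate}
\item Line~1 translates it, which preserves the norm.
\item Line~2 applies $P$ in each new coordinate, because the dithers are independent of the past. This cannot increase the norm.
\item If the step is in $\mathcal A$, the density is multiplied by $e^{G_{e,m}/\Pi}$, which is a function of $\Phi$ at the test.
\item Line~5 transports it by the bijection of Lemma~\ref{lem:uniform}, which preserves the norm.
\end{enumerate}
In particular, steps outside $\mathcal A$ do not increase the norm.

\emph{Claim 2:} A step in $\mathcal A$ multiplies the squared norm by at most $1+1/(36\,\Gamma L)$.

Let the step have $N$ new packets. Let $f$ and $\psi$ be the densities before and after Line~2, and put $D=\|f\|^2-\|\psi\|^2\ge0$. The alarm set $F$ is the union of $N$ sets $F_i$, where $F_i$ is the set on which the new packet $i$ satisfies the test in the role of $o$.

Fix all coordinates except the $i$th. Each other participant $o'$ contributes an arc of measure at most $4g/(\Pi N(o'))$ to the section of $F_i$. Summing over the two slots, the section has measure at most $8g/\Pi$.

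Write $\psi=P_if_i$, where $P_i$ is $P$ acting in coordinate $i$, and $f_i$ is obtained from $f$ by applying $P$ in the other new coordinates. Then $\|f_i\|\le\|f\|$. Apply \eqref{eq:sup} in coordinate $i$ and integrate over the other coordinates. This gives
\[
\int_{F_i}\psi^2\le\frac{8g}\Pi\big(2\|f\|^2+68\,\Gamma L\,D\big).
\]
Since $2g/(N\Pi)\le1$, we have $e^{2g/(N\Pi)}-1\le4g/(N\Pi)$. Sum over the $N$ new packets, and use $32g^2/\Pi^2=1/(72\,\Gamma L)$:
\begin{align*}
\|e^{G_{e,m}/\Pi}\psi\|^2
&\le\|\psi\|^2+\frac{4g}{N\Pi}\sum_i\int_{F_i}\psi^2\\
&\le\|\psi\|^2+\frac{2\|f\|^2+68\,\Gamma L\,D}{72\,\Gamma L}\\
&\le\Big(1+\frac1{36\,\Gamma L}\Big)\|f\|^2 .
\end{align*}
This proves Claim~2.

After the last step, $\E W$ is the integral of the density and hence at most its norm. By Claim~2,
\[
\E W\le\Big(1+\frac1{36\,\Gamma L}\Big)^{|\mathcal A|/2}\le\exp\Big(\frac{|\mathcal A|}{72\,\Gamma L}\Big),
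\]
as required. \hfill$\square$

\section{Proof of the Second Claim of Theorem~\ref{th:main}}
\label{ap:power}

Fix nominal plans for which the event of Lemma~\ref{lem:load} holds. Expectations are conditional on these plans until the last paragraph. For a nonempty slot $m$ on link $e$, let $Q_m(y)$ be the number of its transmissions with $\tau_o<y/\bar N_m$. By \eqref{eq:duration}, $Q_m(y)=0$ on $\mathcal S$ for $y\le\delta$. We show that
\begin{equation}\label{eq:Q}
\E[Q_m(y)\mathbf 1_{\mathcal S}]\le Ay\bar N_m\quad\text{for }y\ge\delta,
\end{equation}
where $A=90L/\Pi$.

First let $g\le y\le1/32$. On $\mathcal S$, a transmission $o$ counted by $Q_m(y)$ departs within $y/\bar N_m$ of some $o'\ne o$ in a slot $m'\in\{m-1,m,m+1\}$. Both take part in step $(e,\max\{m,m'\})$. By \eqref{eq:near}, at the test of that step,
\[
|p_o-p_{o'}|_\Pi\le\frac y{\bar N_m}+\frac g{N_m}+\frac g{N_{m'}} .
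\]
For each fixed pair, $p_o-p_{o'}$ is uniform modulo $\Pi$ by Lemma~\ref{lem:uniform}. Summing over the pairs in the nonempty slots $m'$ gives
\begin{align*}
\E[Q_m(y)\mathbf 1_{\mathcal S}]
&\le\sum_{m'}\frac{2N_mN_{m'}}\Pi\Big(\frac y{\bar N_m}+\frac g{N_m}+\frac g{N_{m'}}\Big)\\
&\le\frac{18y\bar N_m}\Pi .
\end{align*}
For $\delta\le y<g$, use $Q_m(y)\le Q_m(g)$ and $g=5L\delta\le5Ly$. For $y>1/32$, use $Q_m(y)\le\bar N_m$. This proves \eqref{eq:Q}.

For every $z>0$,
\[
z^{-\beta}\le1+\beta\int_0^1\mathbf 1\{z<y\}\,y^{-\beta-1}\,dy .
\]
Apply this to $z=\bar N_m\tau_o$ and sum over the slot. By \eqref{eq:Q},
\begin{align*}
\E\Big[\mathbf 1_{\mathcal S}\sum_{o\text{ in slot }m}\tau_o^{-\beta}\Big]
&\le\bar N_m^{\beta+1}\Big(1+\beta A\int_\delta^1y^{-\beta}dy\Big)\\
&\le\bar N_m^{\beta+1}\big(1+\beta A\,\delta^{1-\beta}\ln(1/\delta)\big).
\end{align*}
Next, Lemma~\ref{lem:load} with $w(\tau)=\tau^{-\beta}$ gives
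\begin{align*}
\sum_m\bar N_m^{\beta+1}&\le3\sum_mN_m^{\beta+1}\le3\sum_{o\in e}\bar N(o)^\beta\\
&\le3(16L)^\beta\sum_{o\in e}u_o^{-\beta}\le6(16L)^\beta\sum_{o\in e}(\tau^*_o)^{-\beta}.
\end{align*}

Here $A=O(L^2)$, $1/\delta=O(\sqrt\Gamma L^{5/2})$ and $\ln(1/\delta)=O(L)$. The product of the two bounds therefore contains $\Gamma$ to the power $(\beta-1)/2$, and $L$ to the power at most
\[
2+\tfrac52(\beta-1)+1+\beta\le4\beta .
\]
Averaging over the plans and dividing by $\Pr(\mathcal S)\ge1/2$ completes the proof. \hfill$\square$

\end{document}
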